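# Strongly Efficient Sequential Sampling of Zero-One Tables With Structural Zeros, Linear Slack and No Dominant Lines

Claude

*Autonomous unpublished manuscript*

We prove that sequential importance sampling (SIS) with conditional-Poisson proposals can be made almost as efficient as independent uniform sampling for zero-one tables with fixed margins and structural zeros. Let $M$ be the number of ones and fix $\delta>0$. We assume that a weighted form of Mirsky's existence inequalities holds with slack $\delta$, that no margin exceeds $M^{1-\delta}$, and that no product of a row sum and a column sum exceeds $M/\delta$. The tables may be sparse or dense, the margins may be highly irregular, and a constant fraction of the cells may be structural zeros.

Under these assumptions, the exact law of a row or column with sum $d$ is within $\chi^2$ distance $O((d\log M/M)^2)$ of a conditional-Poisson law with belief propagation weights. We fill rows and columns in random order from these laws and place the last $L$ ones by enumeration. The resulting importance weights are unbiased, and their squared coefficient of variation is bounded by a negative power of $L$, whatever the size of the table.

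**Key Words:** Belief propagation; Conditional-Poisson sampling; Exact test; Sequential importance sampling; Structural zero.

## 1. INTRODUCTION

A structural zero is a cell of a table that is required to be empty. Exact tests for social networks, species occurrence data and the Rasch model compare an observed zero-one table with the uniform distribution on all tables having the same margins and structural zeros. Snijders (1991) approached this distribution by importance sampling. Chen, Diaconis, Holmes, and Liu (2005) generated each column from a conditional-Poisson (CP) distribution, and Chen (2007) adapted their weights to structural zeros. Chen reported a squared coefficient of variation ($\mathrm{cv}^2$) of only 0.15 for a half-full $50\times50$ table with a zero diagonal. This raises the question of whether CP sampling can be *strongly efficient*, that is, keep $\mathrm{cv}^2$ bounded as the table grows, when the table is dense or has many structural zeros.

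The guarantees known to us cover other cases. Blanchet (2009) analyzed CP sampling for sparse tables with one set of margins bounded. Bayati, Kim, and Saberi (2010) treated sequential generation of sparse graphs, and Kryven, Versendaal, and de Vries (2026) allow forbidden edges in the sparse range. For unit margins with somewhat more than half of the cells allowed in every line, Alimohammadi, Diaconis, Roghani, and Saberi (2023) showed that polynomially many importance samples suffice. Harrison and Miller (2013) gave improved proposals with strong empirical support. In the other direction, Bezáková, Sinclair, Štefankovič, and Vigoda (2012) found margins with dominant lines on which the sampler of Chen et al. (2005) needs exponentially many runs. Markov chain methods run in polynomial time for every pattern of zeros (Jerrum, Sinclair, and Vigoda 2004), but they do not explain when a single pass through the table is enough.

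We answer the question affirmatively for tables that have linear slack and no dominant lines, in the sense of Section 2. For such tables the true law of a line, given *all* the margins, is very nearly CP. The errors are summable along a suitable random order of the lines, so $\mathrm{cv}^2$ can be made smaller than any constant.

The weights are those of belief propagation (Yedidia, Freeman, and Weiss 2005; Vontobel 2013). Using belief propagation to guide a sequential sampler is an established idea (Montanari, Ricci-Tersenghi, and Semerjian 2007; Lindsten, Helske, and Vihola 2018), and our contribution is the analysis. We compare exact and approximate counts through local recursions, in the spirit of Liebenau and Wormald (2023), with a coupling argument related to that of Moitra (2019). No asymptotic enumeration formula is used.

Section 2 gives the assumptions and examples. Section 3 treats a single line, and Section 4 treats the whole table. Section 5 gives applications, and Section 6 discusses limitations. The proofs are in the appendices.

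## 2. ADMISSIBLE PROBLEMS AND EXAMPLES

A *line* is a row or a column. A *problem* $(A,d)$ consists of the set $A$ of allowed cells and the line sums $d_v$, also written $r_i$ and $c_j$. Both the row sums and the column sums add up to $M$. Lines with sum zero are discarded. We write:

- $N$ for the number of tables and $\Delta$ for the largest line sum;
- $A(v)$ for the lines that cross $v$ in an allowed cell;
- $d(S)=\sum_{v\in S}d_v$ for the *volume* of a set of lines;
- $x_{uv}=d_ud_v/M$.

By Mirsky (1971, p. 205), in the form used in Appendix B of Chen (2007), a table exists if and only if $|A\cap(I\times J)|\ge d(I)-d(J^c)$ for all sets $I$ of rows and $J$ of columns. We ask for room to spare, and we discount cells between light lines.

**Definition 1.** Let $0<\delta\le1/2$ and $b_{ij}=\min\{1,x_{ij}/\delta\}$. A problem has *slack* $\delta$ if, for all $I$ and $J$,

$$\sum_{ij\in A\cap(I\times J)}b_{ij}\ \ge\ d(I)-d(J^c)+\delta\min\{d(I)+d(J^c),\ d(I^c)+d(J)\}.\tag{2.1}$$

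It is *$\delta$-admissible* if, in addition,

$$\Delta\le M^{1-\delta},\qquad r_{\max}c_{\max}\le M/\delta.\tag{2.2}$$

Slack can be certified by an eigenvalue calculation.

**Definition 2.** A nonnegative real table $X$ supported on $A$ is a *$\gamma$-certificate* if its line sums lie in $(1\pm\gamma^2/2)d_v$, its entries satisfy $X_{ij}\le\min\{1-\gamma,x_{ij}/\gamma\}$, and for every real function $f$ on the lines,

$$\sum_{ij\in A}X_{ij}(f_i-f_j)^2\ \ge\ \frac{\gamma}{2M}\sum_{u,v}d_ud_v(f_u-f_v)^2.\tag{2.3}$$

**Lemma 1.** *A problem with a $\gamma$-certificate has slack $\gamma^2/2$.*

For fixed $\epsilon>0$, the following problems are admissible when large, with $\delta$ depending only on $\epsilon$.

1. *Networks.* There is at most one structural zero in each line, $r_{\max}c_{\max}\le(1-\epsilon)M$, and $\Delta\le M^{1-\epsilon}$. Take $X=x$ on $A$. This includes regular tables with a zero diagonal at every density up to $1-\epsilon$.

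2. *Incomplete designs.* The allowed cells form a $k$-regular bipartite graph on $n+n$ lines, with $k\ge\epsilon n$ and second singular value at most $(1-\epsilon)k$. All margins equal some $d\le(1-\epsilon)k$. Take $X=d/k$ on $A$.

3. *Restricted permutations.* All margins are one, and each line has at least $(1/2+\epsilon)n$ allowed cells. Here (2.1) holds with $\delta=\epsilon/2$. By symmetry let $|J|\ge|I|$. The right side is at most $(1+\delta)|I|$, and it is positive only if $|J|\ge(1-\delta)n/2$. In that case every row has at least $3\delta n/2$ allowed cells in $J$.

## 3. THE DISTRIBUTION OF ONE LINE

Given positive weights $y_w$ on a finite set $B$, the CP law with $d$ ones assigns probability $\prod_w y_w^{t_w}/R_d(B)$ to each zero-one vector $t$ with sum $d$ (Chen, Dempster, and Liu 1994). Here $R_d(B)$ is the elementary symmetric polynomial of degree $d$ in the weights. Put $\rho_d(B)=R_{d-1}(B)/R_d(B)$, with $\rho_0=0$.

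For each allowed cell $uv$, let $e^{\theta_{uv}}$ be the weight that line $v$ gives to it. We choose $\theta$ to solve

$$\theta_{uv}=\Theta_{uv}(\theta):=\log\rho_{d_u}\big(A(u)\setminus\{v\}\big),\tag{3.1}$$

where $w\in A(u)$ has weight $e^{\theta_{wu}}$. Let $q_v$ be the resulting CP law of line $v$, and let $\sigma(s)=e^s/(1+e^s)$. Equation (3.1) makes $q_u$ and $q_v$ agree on their common cell, which equals one with probability $p_{uv}=\sigma(\theta_{uv}+\theta_{vu})$.

If row $i$ has $g_i$ structural zeros among $n$ cells, then $e^{\Theta_{ij}(0)}=r_i/(n-g_i-r_i)$. This is the weight in Theorem 1 of Chen (2007), which is therefore the first iterate of (3.1). That theorem conditions on the row sums and one column sum. The next theorem conditions on all margins.

**Theorem 1.** *For each $\delta$ there is a constant $C$ such that the following holds for every $\delta$-admissible problem with $M\ge C$. Equation (3.1) has a solution, and all solutions give the same laws $q_v$. Every placement of $d_v$ ones in the allowed cells of a line $v$ extends to a table. If $\pi_v$ is the law of line $v$ in a uniformly random table, then*

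$$\sum_t\frac{\pi_v(t)^2}{q_v(t)}\ \le\ 1+C\Big(\frac{d_v\log M}{M}\Big)^2.$$

The proof is in Appendix C.

## 4. SEQUENTIAL IMPORTANCE SAMPLING

To apply Theorem 1 repeatedly, we must keep the unfilled part of the table admissible. We do this by removing both rows and columns, in random order.

Let $X$ be the maximum entropy table of the original problem (Barvinok and Hartigan 2013). It has entries $X_{uv}=\sigma(\varphi_u+\varphi_v)$ on $A$ and line sums $d$. Primes refer to a residual problem. Such a problem *passes the test* if it satisfies (2.2) with $\gamma$ in place of $\delta$, and if

$$X'_{uv}=(X_{uv}/x_{uv})\,x'_{uv}$$

is a $\gamma$-certificate for it. The algorithm has parameters $\gamma$ and $L$.

1. Give the rows labels uniform on $[0,M/r_{\max}]$ and the columns labels uniform on $[0,M/c_{\max}]$, all independently. Set $W=1$.

2. Repeat the following while more than $L$ ones remain to be placed. If the residual problem fails the test, stop with $W=0$. Otherwise solve (3.1) for it, draw the remaining line $v$ with the largest label from $q_v$, and divide $W$ by the probability of the draw.

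3. Enumerate the tables of the residual problem, choose one uniformly, and multiply $W$ by their number. This completes a table $T$.

4. Call a labeling *good for $T$* if removing the lines of $T$ in decreasing order of label produces no failed test while more than $L$ ones remain. Draw fresh labelings until one is good for $T$, and multiply $W$ by the number of draws.

The test discards a small fraction of the labelings, and this fraction depends on $T$. Step 4 corrects for it exactly, using the standard geometric estimator of a reciprocal probability.

**Theorem 2.** *For each $\delta$ there are constants $\gamma>0$ and $C$ such that, for every $\delta$-admissible problem and every $L\ge C$,*

$$E[Wf(T)]=\sum_Tf(T)\quad\text{for all functions } f,\qquad \mathrm{cv}^2:=\frac{\operatorname{var}(W)}{N^2}\le CL^{-\gamma/2}.$$

The proof is in Appendix D.

Equation (3.1) is solved by a damped iteration that starts from the maximum entropy table of the residual problem and converges geometrically (Lemma 4). Accuracy $M^{-2}$ in $\theta$ is enough, since it changes the probability of a whole run by a factor $1+O(1/M)$. A run therefore takes polynomially many arithmetic operations in expectation, plus $L^{O(L)}$ for Step 3. A constant $L$ achieves any fixed target for $\mathrm{cv}^2$. Taking $L$ of order $\log M/\log\log M$ gives $\mathrm{cv}^2\to0$ in polynomial time.

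## 5. APPLICATIONS

Consider a $\delta$-admissible problem. By Chebyshev's inequality, a run is abandoned with probability at most $\mathrm{cv}^2$. Even without its weight, the output is within total variation distance $E|W/N-1|/2\le\mathrm{cv}/2$ of uniform.

Let $f$ be the indicator of a rejection region with null probability $\mu$. The weighted estimator of $\mu$ has asymptotic variance, per run,

$$E\big[(W/N)^2(f-\mu)^2\big]\ \le\ \mu(1-\mu)+\mathrm{cv}\sqrt{1+\mathrm{cv}^2}.$$

This holds for every test statistic, including the mutuality and co-occurrence statistics studied by Chen (2007). Independent uniform sampling would give $\mu(1-\mu)$.

Theorem 2 also applies to tests of quasi-independence in contingency tables. Replace each line $v$ by $d_v$ lines with sum one and the same structural zeros. Merging these lines maps the uniform law to the hypergeometric law on the original tables. Condition (2.2) is then automatic, so only slack of the expanded problem is needed. The running time is polynomial in $M$.

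## 6. DISCUSSION

For admissible problems, the CP family is rich enough to sample nearly uniformly at every density, even when many cells are forbidden. The theorem has several limits.

- It does not cover margins near the boundary of feasibility, tables with a bounded number of rows or columns, or the examples of Bezáková et al. (2012).
- It concerns the weights (3.1) and a mixed order of rows and columns. It gives no bound for the algorithms SIS-CP1 and SIS-CP2 of Chen (2007).
- The constants produced by the proof are large, and we report no simulations.

Whether a purely column-by-column sampler is strongly efficient under the same assumptions is left open.

## A. CONSEQUENCES OF SLACK

In all the appendices, implied constants depend only on $\delta$ unless stated otherwise, and $M$ is large. The letter $\kappa$ denotes a positive constant that may change between occurrences.

**Proof of Lemma 1.** Condition (2.1) is invariant under transposition, so we may assume that $s=d(I)+d(J^c)\le M$. Applying (2.3) to the indicator of $I\cup J^c$ gives $X(I\times J)+X(I^c\times J^c)\ge\gamma s$. The line sums give

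$$X(I\times J)-X(I^c\times J^c)\ge d(I)-d(J^c)-\gamma^2s/2.$$

For $\delta=\gamma^2/2$ we have $b\ge(1+\gamma)X$. Adding $\gamma$ times the first inequality to the second proves (2.1). ∎

Let $K(u,v)=d_v/M$ if $uv\in A$, and $K(u,v)=0$ otherwise.

**Lemma 2.** *Let $(A,d)$ be $\delta$-admissible.*

*(a) Suppose that $F\subset A$, that $0\le d'\le d$ has equal row and column totals, and that $\Delta|F|+\|d-d'\|_1\le\kappa M$. Then $(A\setminus F,d')$ is $(\delta/2)$-admissible.*

*(b) The maximum entropy table exists, with $\varphi_v=\log(d_v/\sqrt M)+O(1)$. Hence $X_{uv}\asymp x_{uv}$ and $X_{uv}\le1-\kappa$ on $A$.*

*(c) There is $\ell=O(1)$ such that $\sum_{s=1}^{\ell}K^s(u,v)\ge\kappa d_v/M$ for all lines $u,v$.*

*Proof.* Taking one row and all columns in (2.1) gives

$$\sum_{j\in A(i)}b_{ij}\ge(1+\delta)r_i,\tag{A.1}$$

and likewise for columns. In particular $d(A(v))\ge\delta M$.

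(a) By concavity, (A.1) stays true when $r_i$ is replaced by $r_i'$ on both sides. Each unit of column volume removed then costs at most $r'_i/(\delta M)$. So if $d'(I)+d'(J^c)\le\delta^2M/4$, every $i\in I$ contributes at least $(1+\delta/2)r_i'$ to the new left side of (2.1), which is enough. The case $d'(I^c)+d'(J)\le\delta^2M/4$ is symmetric.

In the remaining case, the left side of (2.1) falls by at most $\kappa M/\delta$ and the right side changes by at most $2\kappa M$. For small $\kappa$ this is absorbed by halving $\delta$. Condition (2.2) is clear.

(b) Consider the convex function

$$H(a)=\sum_{ij\in A}\log(1+x_{ij}e^{a_i-a_j})-\sum_ir_ia_i+\sum_jc_ja_j,$$

which is unchanged by adding a constant to $a$. The weighted arithmetic-geometric mean inequality gives $1+x_{ij}e^s\ge(\delta e^s)^{b_{ij}}$. Hence the term for cell $ij$ is at least $b_{ij}(a_i-a_j)_+-O(x_{ij})$. Integrate (2.1) over $s$, with $I=\{i:a_i>s\}$ and $J=\{j:a_j\le s\}$. If $a$ has $d$-weighted median zero, we obtain

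$$H(a)\ge\delta\sum_vd_v|a_v|-O(M).$$

Since $H(0)\le M$, there is a minimizer with $\sum d_v|a_v|=O(M)$. At this minimizer the numbers $X_{ij}=\sigma(\log x_{ij}+a_i-a_j)$ have line sums $d$.

Outside a set of volume $\delta^2M/2$ we have $a_v=O(1)$. By (A.1), the columns outside this set carry $b$-weight at least $(1+\delta/2)r_i$ in row $i$. If $a_i$ exceeded a large constant, those cells alone would give $\sum_jX_{ij}>r_i$. So $a_i\le O(1)$ for all rows, and similarly $-a_j\le O(1)$ for all columns. The inequality $r_i\le\sum_jx_{ij}e^{a_i-a_j}$ and its column version give the opposite bounds.

(c) Adding (2.1) for $(I,J)$ and for $(I^c,J^c)$ shows that the allowed cells between any set $S$ of lines and its complement have $x$-weight at least $2\delta^2\min\{d(S),d(S^c)\}$.

Start with $S=A(u)$, and repeatedly add all lines $w$ with $d(A(w)\cap S)\ge\delta^3M/4$. While $d(S^c)>\delta M/2$, each round adds volume at least $\delta^3M/2$. Once $d(S^c)\le\delta M/2$, the next round adds every line. By induction, each line $v$ present after $h$ rounds satisfies $\sum_{s\le h+1}K^s(u,v)\ge(\delta^3/4)^hd_v/M$. ∎

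For any problem, $K$ is substochastic and $dK\le d$. The Cauchy–Schwarz inequality along walks therefore gives

$$\sum_{u,v}d_uK^s(u,v)(f_u-f_v)^2\le2s^2\sum_{ij\in A}x_{ij}(f_i-f_j)^2.\tag{A.2}$$

## B. THE WEIGHT EQUATIONS

We first need a quantitative form of Hájek's (1964) covariance approximation that remains sharp for small sample sizes.

**Lemma 3.** *Let $B$ have weights $y_w>0$, let $d\ge1$ be an integer, and choose $z$ so that the numbers $\bar p_w=zy_w/(1+zy_w)$ sum to $d$. Suppose $\bar p_w\le\min\{1-\kappa,\varepsilon d\}$, where $\varepsilon$ is small in terms of $\kappa$. Under the CP law with $d$ ones, put $\nu_w=\operatorname{var}(t_w)$, $V=\sum\nu_w$, and*

$$k_u(w)=P(t_w=1\mid t_u=0)-P(t_w=1\mid t_u=1),\qquad w\ne u.$$

*Let $B'$ be $B$ with at most two elements deleted. Then, with constants depending on $\kappa$,*

$$V\asymp d,\qquad\rho_d(B')=z(1+O(\varepsilon)),\qquad k_u(w)=\frac{\nu_w}{V}(1+O(\varepsilon)).$$

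*Also $\rho_{d-1}(B')\le\rho_d(B')$, and $\rho_{d-1}(B')\asymp z$ if $d\ge2$.*

*Proof.* Scale so that $z=1$, and put $\tau=1-\rho_{d-1}/\rho_d$. We claim that $\tau\asymp1/d$, and that $\rho_d$ and $\tau$ each vary with $B'$ only by a factor $1+O(\varepsilon)$.

If $d$ is bounded, then $R_l(B')=(d^l/l!)(1+O(\varepsilon))$ for $l\le d$. This gives the claim and the last sentence of the lemma.

Now let $d$ be large. Let $Q$ be the law of a sum of independent Bernoulli($\bar p_w$) variables over $B'$, and let $U\asymp d$ be its variance. Then $Q(l)\propto R_l(B')$. For $l=d+O(1)$, the characteristic function $\phi$ centered at $l$ satisfies, on $[-\pi,\pi]$,

$$\operatorname{Re}\phi(s)=e^{-Us^2/2}+O\big((s^2+Us^4+U^2s^6)e^{-\kappa Us^2}\big),\qquad \operatorname{Im}\phi(s)=O\big((|s|+U|s|^3)e^{-\kappa Us^2}\big).$$

Fourier inversion gives

$$\frac{Q(l+1)-Q(l-1)}{Q(l)}=O(d^{-1}),\qquad\frac{Q(l+1)+Q(l-1)}{Q(l)}=2-\frac1U+O(d^{-2}).$$

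Hence $\rho_l=1+O(1/d)$ and $\log(\rho_l/\rho_{l-1})=1/U+O(d^{-2})$. This again gives the last sentence of the lemma.

Restoring an element $w$ changes $\log\rho_l$ by $f_{l-1}-f_l$, where $f_l=\log(1+y_w\rho_l)$. The first differences of $f$ are $O(y_w/d)=O(\varepsilon)$, and its second differences are $O(y_w/d^2)=O(\varepsilon/d)$. This proves the claim.

Under the CP law, the odds of $t_w$ are $y_w\rho_d(B\setminus\{w\})$. The corresponding probabilities sum to $d$, as the $\bar p_w$ do. So the factors $\rho_d(B\setminus\{w\})$ cannot all lie strictly on one side of 1. This proves the estimates for $\rho_d$ and $V$.

Finally, for $B'=B\setminus\{u,w\}$ and $o=y_w\rho_d(B')$,

$$k_u(w)=\frac{\tau o}{(1+o)(1+o-\tau o)}=\tau\nu_w(1+O(\varepsilon)).$$

Since $\sum_{w\ne u}k_u(w)=1$, it follows that $\tau=(1+O(\varepsilon))/V$. ∎

We write $k^v_u(w)$ for this quantity in line $v$. Direct differentiation gives

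$$\partial\Theta_{vu}/\partial\theta_{wv}=-k^v_u(w).\tag{B.1}$$

Call $\theta$ *bounded* if $\theta_{uv}=\log(d_u/\sqrt M)+O(1)$. By comparison with Lemma 2(b), Lemma 3 then applies in each line $v$, with $z\asymp d_v/\sqrt M$ and

$$\varepsilon=\varepsilon_v=O\Big(\max_{w\in A(v)}d_w/M\Big).$$

In particular $k_u^v(w)\asymp d_w/M$.

**Lemma 4.** *For an admissible problem, let $\theta^0$ be bounded and let $\zeta=\|\Theta(\theta^0)-\theta^0\|_\infty$ be sufficiently small. Then the iteration $\theta\mapsto(\theta+\Theta(\theta))/2$ converges geometrically to a solution of (3.1) within $O(\zeta)$ of $\theta^0$. A bounded solution exists. The solution is unique up to adding a constant to all $\theta_{ij}$ and subtracting it from all $\theta_{ji}$, where $i$ denotes a row and $j$ a column.*

*Proof.* Reverse the signs of the coordinates $\theta_{ji}$. By (B.1), the Jacobian of $\Theta$ becomes a stochastic matrix. Each increment of the iteration is obtained from the previous one by applying $(\mathrm{Id}+J)/2$, where $J$ is an averaged Jacobian. Within distance 1 of $\theta^0$, the matrix $J$ moves from state $uv$ to state $wu$, for $w\ne v$, with probability at least $\kappa K(u,w)$.

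Ignore the restriction $w\ne v$ for a moment. By Lemma 2(c), a product of $\ell+1$ such matrices would then give mass at least $\kappa(d_u/M)K(u,w)$ to every state $wu$, from every starting state. These masses total at least $\kappa$. The walks excluded by the restriction have total weight $O(\Delta/M)$. So any two rows of the product overlap in mass $\kappa$, and the range (maximum minus minimum) of the increments decays geometrically.

An increment cannot have one strict sign in all coordinates. If it did, the row laws would give every cell a larger probability than the column laws, or every cell a smaller one, although both totals equal $M$. So the range bounds the supremum norm. The total displacement is $O(\zeta)\le1$, which proves convergence.

By Lemma 3, the start $\theta^0_{uv}=\varphi_u$ has $\zeta=O(\Delta/M)$. This gives a bounded solution.

The difference of two solutions is fixed by an averaged Jacobian. All $k^v_u(w)$ are positive by Newton's inequalities. The nonbacktracking walk on a connected graph of minimum degree at least three is irreducible. The difference is therefore constant in the sign-reversed coordinates. ∎

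Define the Bethe functional

$$\Phi(\theta)=\sum_v\log R_{d_v}(A(v))-\sum_{ij\in A}\log(1+e^{\theta_{ij}+\theta_{ji}}).$$

Its partial derivatives are

$$\partial\Phi/\partial\theta_{uv}=\sigma(\theta_{uv}+\Theta_{vu})-\sigma(\theta_{uv}+\theta_{vu}).\tag{B.2}$$

Let $Z$ be the value of $e^{\Phi}$ at a solution of (3.1). It does not depend on the solution chosen.

**Lemma 5.** *Consider an admissible problem, and let $Z'$ refer to the residual problem.*

*(a) If an allowed cell $ij$ is fixed at $s\in\{0,1\}$, then $Z'/Z=p_{ij}^s(1-p_{ij})^{1-s}e^{O(1/M)}$.*

*(b) If a line $v$ is filled with $t$, then $Z'/Z=q_v(t)\exp\{O(d_v/M+M\xi^2)\}$, where*

$$\xi=\max_{w\ne v}\frac1{d_w}\Big|\sum_{u\in A(v)\cap A(w)}(t_u-p_{uv})\,k^u_v(w)\Big|.$$

*Proof.* The residual problem is admissible by Lemma 2(a). Let $\theta$ be a bounded solution for the original problem. Let $S=\{i,j\}$ in case (a) and $S=A(v)$ in case (b). No two lines of $S$ share an allowed cell in the residual problem. Each $u\in S$ loses one cell, say $uu^*$, whose value we call $t_u$. Emptied lines of $S$ are retained for the moment.

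*The old weights.* Evaluate the residual functional $\Phi'$ at $\theta$. The term of line $u\in S$ changes by $t_u\theta_{uu^*}-\log(1+e^{\theta_{uu^*}+\theta_{u^*u}})$. The terms of the lost cells disappear, and in case (b) so does the term of $v$. Adding these changes shows that $e^{\Phi'(\theta)}/Z$ is exactly $p_{ij}^s(1-p_{ij})^{1-s}$ in case (a) and $q_v(t)$ in case (b).

*Updating the lines of $S$.* For $u\in S$ and each remaining allowed cell $uw$, put

$$h_{uw}=-(t_u-p_{uu^*})\,k^u_{u^*}(w).$$

Then $p_{uw}+h_{uw}$ is the conditional probability of cell $uw$ under $q_u$. Let

$$a=\sum_{u\in S}|t_u-p_{uu^*}|,\qquad\xi=\max_w\Big|\sum_uh_{uw}\Big|\Big/d_w.$$

We have $|h_{uw}|=O(d_w/M)$, $\sum_u|h_{uw}|=O(ad_w/M)$ and $\sum_{u,w}|h_{uw}|=a$. Also $a\le2$ in case (a) and $a\le2d_v$ in case (b). By (2.2), $a\varepsilon_w=O(1)$ for every $w$ adjacent to $S$.

For $0\le\tau\le1$, define $\theta_{uw}(\tau)$ by

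$$\sigma(\theta_{uw}(\tau)+\theta_{wu})=p_{uw}(\tau):=p_{uw}+\tau h_{uw},$$

and leave the other coordinates fixed. At $\tau=1$ the residual equations (3.1) hold exactly for these coordinates. If $u$ has been emptied, its weights tend to zero, which deletes it. By Lemma 3, $\theta(1)$ is bounded for the residual problem.

For $w\notin S$, put $\zeta_{wu}(\tau)=\Theta'_{wu}(\theta(\tau))-\theta_{wu}$, so that $\zeta(0)=0$. Along the path, the odds of $p_{uw}(\tau)$ rise by at most a constant factor. These probabilities sum over $u\in A(w)$ to $d_w(1+O(a/M))$. So Lemma 3 applies in line $w$ throughout, and $\zeta=O(1)$.

The variance $\nu_u$ of cell $uw$ under the CP law of $w$ is $p_{uw}(\tau)(1-p_{uw}(\tau))(1+O(|\zeta_{wu}|))$. Hence (B.1) and Lemma 3 give

$$\frac{d\zeta_{wu'}}{d\tau}=-\frac1V\sum_{u}\frac{\nu_u\,h_{uw}}{p_{uw}(\tau)(1-p_{uw}(\tau))}+O\Big(\frac{a\varepsilon_w+1}M\Big),$$

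where the error also accounts for the omitted term $u=u'$. The main term does not depend on $u'$, and it is $O(\xi+\|\zeta\|_\infty a/M)$. Since $a/M$ is small, integration yields

$$\zeta_{wu}=\zeta_w+O(1/M),\qquad\zeta_w=O(\xi+1/M).\tag{B.3}$$

By (B.2),

$$\frac{d\Phi'}{d\tau}=\sum_{u,w}h_{uw}\big(\zeta_{wu}+O(\zeta_{wu}^2)\big)=O\Big(M\xi^2+\frac{1+a}M\Big).$$

*The new solution.* By (B.3) and Lemma 4, the residual problem has a solution within $O(\xi+1/M)$ of $\theta(1)$. The gradient of $\Phi'$ vanishes there. On bounded vectors, the absolute entries of the Hessian of $\Phi'$ sum to $O(M)$, because a CP covariance matrix has nonpositive off-diagonal entries and zero row sums. So moving to the solution changes $\Phi'$ by $O(M\xi^2+1/M)$.

This proves (b). It also proves (a), where $\xi=O(1/M)$. ∎

## C. PROOF OF THEOREM 1

Put $G=\log(N/Z)$, and let $1_v$ be the unit vector of line $v$. The main step is to show that $G$ hardly depends on the margins.

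**Lemma 6.** *For an admissible problem, any row $i$ and any column $j$,*

$$|G(A,d)-G(A,d-1_i-1_j)|=O(1/M).$$

*Proof.* Say that $(A\setminus F,D)$ has *level* $h$ if $|F|\le h$, $0\le D\le d$ and $\|d-D\|_1\le2h$. For $h=O(\log M)$, such problems are $(\delta/2)$-admissible by Lemma 2(a). Write $G_F(D)$ for their value of $G$.

Call $D$ and $D'$ *adjacent* if $D-D'=\pm(1_u+1_v)$ for a row and a column, or $D-D'=1_u-1_v$ for two distinct parallel lines. We call $u$ and $v$ the *ends*. Let $\Lambda_h$ be the maximum of $|G_F(D)-G_F(D')|$ over adjacent pairs of level $h$. We must show that $\Lambda_1=O(1/M)$.

*Step 1: $\Lambda_h=O(\log M)$.* In this step, $M$, $\delta$ and volumes refer to the problem with margins $D$. Given one of its tables $T$, direct each allowed zero from its row to its column, and each one from its column to its row.

Let $S=I\cup J^c$ have volume at most $M$. Let $I_+$ and $J_+$ be the new rows and columns reached from $S$ in one step. Since $D(I)-D(J^c)=T(I\times J)-T(I^c\times J^c)$, inequality (2.1) gives

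$$\delta D(S)\le\frac{D(I)D(J_+)}{\delta M}+D(I_+).$$

So a single row reaches volume $\delta^2M$ in one step, and the volume then grows by a factor $1+\delta^2$ per step until it exceeds $M$. A column reaches a row in one step. The same holds with directions reversed. Hence any two lines are joined by a directed path of length $O(1)$. An end that is empty in $D$ has an allowed zero leading to or from a nonempty line, because the problem with margins $D'$ is admissible.

Flipping the entries along a shortest path between the ends, in the appropriate direction, turns $T$ into a table with margins $D'$. Each table arises at most $M^{O(1)}$ times. So the two values of $N$ are within a factor $M^{O(1)}$ of each other.

For $Z$, let $uv$ be an allowed cell with $D_u,D_v\ge1$. Applying Lemma 5(a) with $s=1$ to $D$, and with $s=0$ to $D-1_u-1_v$, shows that their values of $Z$ are within a factor $M^{O(1)}$. (The second application is unnecessary if $u$ or $v$ has been emptied.) By Lemma 2(c), the ends are joined by a simple path of allowed cells, of length $O(1)$, whose inner lines are nonempty. Subtracting its cells alternately from $D$ and from $D'$ leads to the same vector. This completes Step 1.

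*Step 2: two averaging identities.* Classify tables by the value of one allowed cell $uv$, or mark a one in a nonempty line $v$. With Lemma 5(a), this gives

$$e^{G_F(D)}=e^{O(1/M)}\Big[(1-p_{uv})e^{G_{F+uv}(D)}+p_{uv}e^{G_{F+uv}(D-1_u-1_v)}\Big],\tag{C.1}$$

$$e^{G_F(D)}=e^{O(1/M)}\sum_u\frac{p_{uv}}{D_v}\,e^{G_{F+uv}(D-1_u-1_v)}.\tag{C.2}$$

Here $p$ belongs to $(A\setminus F,D)$, and $p_{uv}=0$ if either line is empty. The weights in each identity sum to one. Moreover $1-p_{uv}\ge\kappa$ and $p_{uv}/D_v\ge\kappa D_u/M$.

Fix $h$. Put $\Lambda=\Lambda_{h+\ell+2}$ and $\psi(s)=\min\{1,\Lambda-s\}$. If $Y$ and $Y'$ are finitely valued random variables with $\max Y\le\min Y'+\Lambda$, then under any coupling

$$\psi\big(\log Ee^{Y}-\log Ee^{Y'}\big)\ge\tfrac12E\,\psi(Y-Y').\tag{C.3}$$

Indeed, let $U=\min Y'+\Lambda-Y$ and $U'=Y'-\min Y'$, both nonnegative. Then

$$-\log Ee^{-U}+\log Ee^{U'}\ge E(1-e^{-U})+EU'\ge\tfrac12E\min\{1,U+U'\}.$$

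An error $O(1/M)$ in the hypothesis of (C.3) causes an error $O(1/M)$ in its conclusion.

Write $\Psi_F(D,D')=\psi(G_F(D)-G_F(D'))$. This is nonnegative for equal or adjacent pairs of level $h+\ell+2$. We bound it from below.

*Step 3: moving an end.* Suppose the end $v$ has $D_v=D'_v+1$. Expand $D$ by (C.2). For each resulting cell $uv$, expand $D'$ by (C.1). The vector $D-1_u-1_v$ is equal or adjacent to both $D'$ and $D'-1_u-1_v$. So two applications of (C.3) give

$$\Psi_F(D,D')\ge\kappa\sum_{u:\,uv\in A\setminus F}\frac{D_u}M\,\Psi_{F+uv}(D-1_u-1_v,\,D')-O(1/M).\tag{C.4}$$

In the new pair, the end $v$ has been replaced by $u$. If instead $D'_v=D_v+1$, expanding $D'$ by (C.2) and $D$ by (C.1) moves the end in the same way.

*Step 4: cancelling the ends.* Suppose $D-D'=1_u-1_v$. Expand $D$ by (C.2) in line $u$, marking a cell $uw$. Expand $D'$ in line $v$, marking a cell $vw'$. Then use (C.1) to reveal the value $s$ of $vw'$ in the first problem and the value $s'$ of $uw$ in the second. The resulting problems have the same allowed cells, and their margins differ by

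$$s'1_u-(1-s')1_w-s1_v+(1-s)1_{w'}.$$

In all four cases they are equal or adjacent, so (C.3) applies to both expansions. They are equal when $w=w'$ and $s=s'=0$. A maximal coupling of $w$ and $w'$ gives

$$\Psi_F(D,D')\ge\kappa\min\{1,\Lambda\}\sum_{w:\,uw,\,vw\in A\setminus F}\frac{D_w}M-O(1/M).\tag{C.5}$$

*Step 5: contraction.* Take a pair of level $h$ with ends $u_0$ and $v$. Move $u_0$ at most $\ell$ times by (C.4), and then apply (C.5). By Lemma 2(c), the total weight of these routes in the original problem is

$$\sum_{s\le\ell}\sum_uK^s(u_0,u)\frac{d(A(u)\cap A(v))}M\ \ge\ \kappa\sum_{w\in A(v)}\frac{d_w}M\,\frac{d(A(w))}M\ \ge\ \kappa.$$

Discard the routes that repeat a line, or that enter $v$ or a line affected by $F$ or by $d-D$. They have weight $O(h\Delta/M)=o(1)$. The remaining routes have the same weights in (C.4) and (C.5), up to a constant. Hence $\Psi_F(D,D')\ge\kappa\min\{1,\Lambda\}-O(1/M)$, which gives

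$$\Lambda_h\le\Lambda_{h+\ell+2}-\kappa\min\{1,\Lambda_{h+\ell+2}\}+O(1/M).$$

Starting from Step 1, $O(\log M)$ iterations bring the bound below 1. A further $O(\log M)$ iterations bring it to $O(1/M)$. ∎

**Proof of Theorem 1.** Lemma 4 gives the statement about (3.1). By Lemma 2(a), every filling $t$ of line $v$ leaves an admissible problem, which has a table by Mirsky's theorem.

Suppose two fillings differ by moving a single one. Their residual margins reduce to a common vector by the operation in Lemma 6, so their values of $G$ differ by $O(1/M)$. Hence $G$ varies by $O(d_v/M)$ over all fillings. Since $\pi_v(t)$ is proportional to the residual count, Lemma 5(b) gives

$$\pi_v(t)/q_v(t)\propto e^{Y(t)},\qquad|Y(t)|=O(d_v/M+M\xi^2).$$

The coordinates of a CP vector are negatively associated (Joag-Dev and Proschan 1983), so Chernoff's bounds apply to their nonnegative linear combinations (Dubhashi and Ranjan 1998). Each sum in the definition of $\xi$ is centered, and its coefficients satisfy $0\le k^u_v(w)/d_w=O(1/M)$. There are at most $M$ such sums. Therefore

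$$q_v\big(M^2\xi^2/d_v>s\big)\le2Me^{-\kappa s}.$$

Since $d_v\log M/M$ is small, it follows that $E_{q_v}(e^Y-1)^2=O((d_v\log M/M)^2)$. The sum in the theorem equals $1+\operatorname{var}(e^Y)/(Ee^Y)^2$, and the result follows. ∎

## D. PROOF OF THEOREM 2

If $M\le L$, the algorithm is exact. So assume $M>L$.

**Lemma 7.** *There is $\gamma>0$ such that, for large $L$ and every table $T$, a random labeling is good for $T$ with probability $1-O(1/L)$.*

*Proof.* Say that a line *survives* at threshold $\lambda$ if its label is at most $\lambda$. A one of $T$ survives if both its lines do. Let $d'_v$ be the number of surviving ones in line $v$. As $\lambda$ decreases, $d'$ runs through the residual margins.

Rows survive with probability $\alpha=\min\{1,\lambda r_{\max}/M\}$, and columns with probability $\beta=\min\{1,\lambda c_{\max}/M\}$. Put

$$\mu=\alpha\beta M,\qquad\bar\Delta=1+\beta r_{\max}+\alpha c_{\max}.$$

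By (2.2), $\mu\le\lambda^2/\delta$. Also $\beta r_{\max}/\mu=\max\{r_{\max}/M,1/\lambda\}$, and likewise for columns. So $\bar\Delta=O(\mu^{1-\delta})$ when $\mu\ge1$.

*One threshold.* Fix a small constant $\eta$. For a bounded nonnegative function $f$ on the lines, consider the estimate

$$\Big|\frac1\mu\sum_wf(w)d'_w-\frac1M\sum_wf(w)d_w\Big|\le\eta.\tag{D.1}$$

The first sum is a linear combination, with bounded coefficients, of the survival indicators of the ones. Expand its central moment of order $2k$. A tuple of ones contributes only if each member shares a line with another, so it has at most $k$ connected components. Its contribution is at most a constant times the probability that all its members survive.

Summing over tuples, the first member of a component gives a factor $\mu$, and each further member gives a factor $O_k(\bar\Delta)$. So the moment is $O_k((\mu\bar\Delta)^k)$. With $k\ge3/\delta$, estimate (D.1) fails with probability $O_\eta(\mu^{-3})$. By Chernoff's bound, the same is true of each of the estimates

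$$r'_i\le(1+\eta)\beta r_i+\mu^{\delta/2},\qquad c'_j\le(1+\eta)\alpha c_j+\mu^{\delta/2}.\tag{D.2}$$

Let $H_s(u,v)=K^s(u,v)M/d_v$, which lies in $[0,1]$. For a pair of lines $(u,v)$, we require (D.2) for $u$, and (D.1) for the functions

$$f(w)=\frac{X_{uw}}{x_{uw}}\,1_{\{uw\in A\}}\qquad\text{and}\qquad f(w)=H_s(w,v)\,1_{\{uw\in A\}}\quad(1\le s<\ell).\tag{D.3}$$

*All thresholds.* Choose thresholds $\lambda_h$ at which $\mu$ equals $\mu_h=M(1+\eta)^{-h}$, stopping at the first value below $L/2$. Require (D.1) for $f=1$ at each of them. Whenever $u$ and $v$ are nonempty at $\lambda_h$, require their estimates at both $\lambda_h$ and $\lambda_{h+1}$.

Nonempty lines contain surviving ones. So fix two ones of $T$, and condition on the labels of their at most four lines. The part of each sum in (D.1) that avoids these lines is independent of the conditioning, and its mean differs from the full mean by $O(\bar\Delta)$. The number of surviving ones in each of these lines is at most 4 plus a binomial variable with mean at most $\beta r_i$ or $\alpha c_j$. The conditional failure probability is therefore still $O_\eta(\mu_h^{-3})$.

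The expected number of surviving pairs of ones is $O(\mu_h^2)$. So all the requirements hold except with probability $\sum_hO_\eta(1/\mu_h)=O_\eta(1/L)$. The sums in (D.1) and the line sums are monotone in $\lambda$. Hence, with $O(\eta)$ in place of $\eta$, the estimates hold for all nonempty lines at every threshold with $M'>L$.

*The test.* At such a threshold, $M'=\mu(1+O(\eta))$. By (D.2),

$$\Delta'=O(\mu^{1-\delta}),\qquad x'_{ij}\le(1+O(\eta))x_{ij}+O(\mu^{-\delta/2}).$$

With Lemma 2(b), this gives (2.2) with a smaller constant, and also $X'\asymp x'$ and $X'\le1-\kappa$ on $A$. The first function in (D.3) shows that $X'$ has line sums $d'_u(1+O(\eta))$.

We have $H_{s+1}(u,v)=\sum_{w\in A(u)}H_s(w,v)d_w/M$. So the other functions in (D.3) show, by induction on $s$, that $H'_s=H_s+O(\eta)$ on nonempty lines for $s\le\ell$. Thus Lemma 2(c) holds for the residual problem with half the constant. By (A.2), $X'$ satisfies (2.3).

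The constants obtained in these last steps do not depend on $\eta$, once $\eta$ is small and $L$ is large. Choose $\gamma$ below all of them. Then choose $\eta$ so that the relative errors in the line sums are at most $\gamma^2/2$. Every test is then passed. ∎

**Proof of Theorem 2.** By Lemma 1, a residual problem that passes the test is $(\gamma^2/2)$-admissible. So Theorem 1 applies to every draw in Step 2.

Let $W_0$ be the weight after Step 3, and let $P_T$ be the probability that a labeling is good for $T$. Given a labeling that is good for $T$, the algorithm produces $T$ with a positive probability, and $W_0$ is the reciprocal of that probability. Given any other labeling, it does not produce $T$. So the expectation of $W_0$ on the event that the output is $T$ equals $P_T$.

The factor in Step 4 has mean $1/P_T$, which proves unbiasedness. By Lemma 7, its second moment is $(2-P_T)/P_T^2=1+O(1/L)$.

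On a completed run, $W_0/N$ is the product of the ratios $\pi_v/q_v$ over the draws. Let $d^{(s)}$ be the line sum and $M_s$ the residual total at draw $s$. By Theorem 1, the partial products of

$$(\pi_v/q_v)^2\exp\{-C(d^{(s)}\log M_s/M_s)^2\},$$

set to zero when a run is abandoned, form a nonnegative supermartingale. On every run we have $M_{s+1}=M_s-d^{(s)}$, $d^{(s)}\le M_s^{1-\gamma}$ and $M_s>L$. Therefore

$$\sum_s\Big(\frac{d^{(s)}\log M_s}{M_s}\Big)^2\le\sum_sd^{(s)}\frac{\log^2M_s}{M_s^{1+\gamma}}=O\Big(\sum_{k>L/2}\frac{\log^2k}{k^{1+\gamma}}\Big)=O(L^{-\gamma/2}).$$

So $E(W_0/N)^2\le1+O(L^{-\gamma/2})$. Multiplying by the second moment of the factor in Step 4 completes the proof. ∎
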